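# Exact Storage Capacity and Absence of Spurious States in Hebbian Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the stable states of a fully connected Hebbian network of threshold-linear units at extensive load. Suppose the stored rates are infinitely divisible, as exponential and log-normal rates are. Then every stable state with at least half of its units active either retrieves a single pattern or is an essentially unique background state. The same holds at low gain, and for sparse states driven by their signal. Within this class, retrieval states exist below the replica-symmetric capacity and do not exist above it. For sparse codes this capacity exceeds the Gardner bound, by a factor of at least 1.4 for exponential patterns and by an unbounded factor for log-normal ones.

## I. Introduction

A learning rule for associative memory has two jobs: it should turn the stored patterns into attractors, and it should create few other attractors. How well does one-shot Hebbian learning do either? For binary units [1], replica theory predicts a capacity of about 0.14 patterns per unit, together with mixture states and a spin-glass phase [2]. Rigorous work gives bounds on that capacity [3], a characterization by lifted random duality [4], and the free energy for Gaussian patterns [5]. To our knowledge, no symmetric pairwise Hebbian network has had its local minima classified at extensive load, on both sides of a retrieval transition.

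Threshold-linear (TL) units are expected to do better at both jobs. Treves computed their capacity with replicas [6] and argued that their spin-glass phase is much reduced [7]. Roudi and Treves examined symmetric mixtures of two and three patterns numerically, and found none stable for the graded codes they tried [8]. Schönsberg, Roudi and Treves [9] derived the Gardner bound [10] for TL units. They found that the mean-field Hebbian capacity of a highly diluted network can exceed it, because the retrieved pattern is sparser than the stored one.

These conclusions rest on mean-field equations, which in a glassy system need not describe the actual attractors. Here we prove that they do, for all stable states in an explicit class. The class contains every attractor of a network whose activity is kept dense. We obtain matching upper and lower bounds on the capacity. We also identify a property of the code, infinite divisibility, that removes mixtures of every order, symmetric or not. Both families fitted to cortical data in [9] have this property.

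Several tools are borrowed. Counting fixed points by the Kac–Rice method is classical [11], and has been combined with conditional Gaussian arguments to show that statistical landscapes are trivial [12]. Our construction of retrieval states adapts the treatment of non-negative PCA by Montanari and Richard [13], which concerns the global optimum for one signal in Gaussian noise. Here all local optima must be controlled, and the same non-Gaussian patterns act as both signal and noise.

## II. Model Description

The network has $N$ units and stores $p$ patterns, with $p/N\to\alpha\in(0,\infty)$. The rates $\eta_i^\mu\ge0$ are taken from an infinite i.i.d. array, are not constant, and have all moments finite. Let $\xi=(\eta-\mathbb E\eta)/\sqrt{\operatorname{Var}\eta}$. The Hebbian weights are

$$J_{ij}=\frac1N\sum_{\mu}\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0 .$$

For vectors of any length we write $\langle y,y'\rangle=N^{-1}\sum_i y_iy_i'$ and $\|y\|^2=\langle y,y\rangle$. A state is a vector $v\ge0$, normalized so that $\|v\|=1$. Its overlaps are $m_\mu=\langle\xi^\mu,v\rangle$, its sparsity is $a(v)=\langle 1,v\rangle^2$, and its active set is $S=\{i:v_i>0\}$. Note that $|S|/N\ge a(v)$.

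We call $v$ a **stable state**, with gain $g>0$ and threshold $\vartheta$, if

$$v=g[Jv-\vartheta]^+,\qquad g\langle y,Jy\rangle\le\|y\|^2\ \text{ for all } y\in\mathbb R^S \text{ orthogonal to } 1 \text{ and } v. \tag{1}$$

This covers two standard networks.

- **Fixed gain with feedback inhibition** [6]. For any differentiable $U$, every nonzero local minimum of $\|v\|^2/2g-\langle v,Jv\rangle/2+U(\langle1,v\rangle)$ on $v\ge 0$ satisfies (1) after rescaling.
- **Regulated mean and mean square activity** [8]. The *attractors* are the local maxima of $\langle v,Jv\rangle$ on $\Omega_a=\{v\ge0:\|v\|=1,\ a(v)=a\}$, where $0<a<1$. Here (1) is the Lagrange condition, and $g>0$ for large $N$ by Lemma 1(b). If $Na$ is an integer we replace $a$ by $a+1/2N$, so that the constraints are non-degenerate.

We call a stable state **regular** if at least one of the following holds.

- (R1) At least half of the units are active.
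- (R2) The gain is low: $1/g\ge\frac12+\sqrt{2\alpha}$.
- (R3) The state is *signal-driven*: $\big\langle \sum_{\mu:|m_\mu|\ge N^{-1/4}}m_\mu\xi^\mu-\vartheta,\ v\big\rangle\ge0$.

Condition (R3) says that the input from the retrieved patterns, averaged with the firing rates as weights, reaches threshold.

## III. Landscape Analysis

Let $z$ be a standard normal variable independent of $\xi$, and let $x=w+s\xi$ with $s\ge0$. The mean-field functions of [6, 9] are

$$A_0=\mathbb P(x+z>0),\quad A_2=\frac{\mathbb E\,\xi[x+z]^+}{s},\quad A_1=A_2-A_0,\quad A_3=\mathbb E([x+z]^+)^2 .$$

Put $V_s=[x+z]^+/\sqrt{A_3}$. Its mean increases strictly from 0 to 1 with $w$. Given the retrieved sparsity $a$, we can therefore fix $w=w(s)$ by $\mathbb EV_s=\sqrt a$. Define

$$\alpha_c(a)=\sup\Big\{\frac{A_1^2}{A_3}:\ s>0,\ A_1>0,\ A_3\ge A_0\Big\}, \tag{2}$$

with $\sup\emptyset=0$. For $a\ge1/\pi$ the condition $A_3\ge A_0$ holds automatically (Sect. F).

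**Theorem 1 (no spurious states).** *Let $\eta$ be infinitely divisible. Almost surely, every sequence of regular stable states with $N\to\infty$ and $a(v)\to a\in(0,1)$ has a subsequence of one of two types.*

1. *Background: $\max_\mu|m_\mu|\to0$, and the empirical law of $v_i$ tends to that of $V_0$.*
2. *Retrieval: for one pattern $\mu=\mu_N$, the empirical law of $(\xi_i^\mu,v_i)$ tends to that of $(\xi,V_s)$, where $s>0$ and*
$$A_1=\sqrt{\alpha A_3},\qquad 1/g\to A_2+\alpha A_0/A_1. \tag{3}$$
*All other overlaps tend to zero uniformly.*

*In both cases $A_3\ge A_0$. Two such sequences with the same $a$ and $s$, and the same pattern if $s>0$, satisfy $\|v-v'\|\to0$.*

*Without infinite divisibility, the same holds for sequences whose second largest $|m_\mu|$ tends to zero.*

**Theorem 2 (storage capacity).** *Fix $a\in(0,1)$. The following hold almost surely.*

1. *Let $\alpha<\alpha_c(a)$. There are $\epsilon,\epsilon'>0$ such that, for large $N$, every pattern $\mu$ has a signal-driven attractor $v^\mu\in\Omega_a$ with $m_\mu>\epsilon$ and all other overlaps $o(1)$. Consider any path in $\Omega_a$ from $v^\mu$ to a state with $m_\mu\le\epsilon$, or with some other $|m_\nu|\ge\epsilon$. Somewhere along it, $\langle v,Jv\rangle$ is at least $\epsilon'$ below its value at $v^\mu$.*
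2. *Let $\alpha>\alpha_c(a)$. No sequence of regular stable states in $\Omega_a$ has exactly one non-vanishing overlap. If $\eta$ is infinitely divisible, all overlaps of such states vanish.*

For $a\ge1/2$ every state of $\Omega_a$ satisfies (R1), so no hypothesis on the states remains.

**Corollary.** *Let $\eta$ be infinitely divisible and $1/2\le a<1$. At every load, each attractor in $\Omega_a$ is asymptotically a retrieval state of one pattern or the background state. Below $\alpha_c(a)$, all $p$ patterns have attractors protected by extensive energy barriers. Above $\alpha_c(a)$, all attractors lie within $o(1)$ of a single background state.*

The proofs are in the Supplemental Material. They rest on two mechanisms.

First, the probability of a fixed point with prescribed statistics is at most $e^{N[F(B_-)-F(B)]+o(N)}$. Here $B$ measures how strongly a unit's activity returns to it through the uncondensed patterns, and $B_-$ is its mean-field value. For TL units, stability and regularity confine $B$ to an interval on which $F$ is smallest at $B_-$. Any non-Gaussian crosstalk carries a further exponential cost. This forces the mean-field equations.

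Second, for infinitely divisible rates all nonzero overlaps solve one strictly monotone equation, so they are equal. The identity that shows this also shows that two equal overlaps are unstable to their difference.

## IV. Comparison with the Gardner Bound: Cortical Distributions

Two families are used in [9] to describe cortical firing rates. In the exponential family, $\eta=0$ with probability $1-f$ and is otherwise exponential. It is infinitely divisible, with Lévy density $(e^{-y}-e^{-y/(1-f)})/y$. The log-normal family is infinitely divisible by a theorem of Thorin [14]. Gamma, Poisson and negative binomial distributions qualify as well.

The Gardner capacity computed in [9] satisfies $\alpha^G\sim[2f\ln(1/f)]^{-1}$ as $f\to0$, and $\alpha^G\le1$ at $f=1$. Let $\alpha^H=\sup_a\alpha_c(a)$. By Theorem 2, every load below $\alpha^H$ is realized by attractors.

**Theorem 3.** *For the exponential family,*
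$$\liminf_{f\to0}\ 2f\ln(1/f)\,\alpha^H\ \ge\ \tfrac{225}{8}e^{-3}>1.4 .$$
*For the log-normal family, which has $f=1$, $\alpha^H\to\infty$ as the variance of $\ln\eta$ grows.*

Thus dilution is not needed to pass the Gardner bound. In the exponential case the factor 1.4 is reached by retrieving patterns about $e^3\approx20$ times sparser than the stored ones. These are limiting statements. They do not conflict with the 50–80% efficiency reported in [9] at moderate sparsity.

## V. Discussion

Spurious states are often regarded as the price of one-shot learning. With graded units and a suitable graded code, the plain covariance rule can avoid them at extensive load. Some assumption on the code is needed, since stable mixtures were found for binary patterns in [8].

We have not classified states that fail all of (R1)–(R3). For $a<1/2$, therefore, Eq. (2) is the exact capacity for regular retrieval, and we do not rule out glassy states correlated with a pattern beyond it.

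Some restriction is necessary. For $a<1/\pi$ and $\alpha>\alpha_c(a)$, neither alternative of Theorem 1 is available, yet $\langle v,Jv\rangle$ has a maximum on $\Omega_a$. The background state reaches $A_3=A_0$ at $a=1/\pi$, exactly at the gain in (R2). Whether the Corollary extends to $1/\pi\le a<1/2$ remains open, as does the time the dynamics needs to reach an attractor.

## Supplemental Material

### A. Preliminaries

Let $X_{\mu i}=\xi_i^\mu/\sqrt N$. Let $G$ denote a matrix with independent $N(0,1/N)$ entries, and $\omega,\omega'$ standard Gaussian vectors. Empirical laws are compared in the quadratic Wasserstein distance. A sequence of vectors is *flat* if the squares of its entries are uniformly integrable. We pass to subsequences freely and use one letter for a quantity and its limit.

Besides Gaussian concentration, we use the Sudakov–Fernique inequality in the following form. For unit vectors $e$, vectors $y$ of a common norm, and any function $f$,

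$$\mathbb E\max\big[\langle e,Gy\rangle+f(e,y)\big]\le\mathbb E\max\big[\|y\|\langle\omega',e\rangle+\langle\omega,y\rangle+f(e,y)\big].\tag{4}$$

**Lemma 1.** *Almost surely:*

*(a) $\|X\|_{\rm op}=O(1)$, and $J=X^TX-\alpha I+o(1)$ in operator norm. For each $\varepsilon>0$, truncating and restandardizing $\xi$ gives a matrix $\hat X$ with $\limsup\|X-\hat X\|_{\rm op}<\varepsilon$.*

*(b) For all sets with $|S|/N\to\phi>0$, the spectrum of $X_S^TX_S$ tends to the Marchenko–Pastur law, whose upper edge is $(\sqrt\alpha+\sqrt\phi)^2$.*

*(c) Let $e\in\mathbb R^p$ have $o(N)$ nonzero entries $e_{\mu_1},e_{\mu_2},\dots$, in decreasing order of modulus. Suppose $e_{\mu_j}\to e_j$ and $\sum_\mu e_\mu^2\to\sum_je_j^2+\tau^2<\infty$. Then for each $k$ the empirical law of $(\sum_\mu e_\mu\xi_i^\mu,\xi_i^{\mu_1},\dots,\xi_i^{\mu_k})$ tends to that of $(\sum_je_j\xi_j+\tau\zeta,\xi_1,\dots,\xi_k)$. Here the $\xi_j$ are independent copies of $\xi$, and $\zeta$ is an independent standard normal. The same holds with units and patterns interchanged.*

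*Proof.* For (a), apply the operator norm limit for i.i.d. matrices with finite fourth moment [15] to $X$ and to $X-\hat X$. Moment bounds control the diagonal of $X^TX$. By (a), it suffices to prove the rest for bounded entries.

For (b), deviations of the spectral law have probability $e^{-\text{const}\cdot N^2}$ [16], and there are $2^N$ sets.

For (c), fix $e$ and a pseudo-Lipschitz test function. Bernstein's inequality makes deviations from the mean exponentially unlikely. This survives a union bound over a net of $\delta N$-sparse vectors when $\delta$ is small, and (a) extends it beyond the net. Lindeberg's central limit theorem identifies the mean. ∎

**Splitting a state.** Take any states with $a(v)\to a>0$, and set $u=Xv$, so that $u_\mu=\sqrt N m_\mu$. Along a subsequence we can delete sets $\mathcal M$ of patterns and $\mathcal D$ of units, both of size $o(N)$, so that what remains of $u$, $v$ and $X^Tu$ is flat. We may enlarge these sets. In particular, we take $|\mathcal M|\to\infty$ and include every $\mu$ with $|m_\mu|\ge N^{-1/4}$.

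Let $Y,u^\circ,v^\circ$ be the remaining parts of $X,u,v$. On the remaining coordinates,

$$u^\circ=Yv^\circ+c,\qquad X^Tu=Y^Tu^\circ+\beta,\qquad\text{where } c=Xv_{\mathcal D},\quad\beta=\sum_{\mu\in\mathcal M}m_\mu\xi^\mu.$$

Put $q=\lim\|v^\circ\|^2\ge a$ and $\sigma=\lim\|u^\circ\|$. By Lemma 1(c), $\beta$ and $c$ are flat, and $\|c\|^2\to\alpha(1-q)$.

### B. Reduction to Gaussian crosstalk

A *side vector* is one of two things: a combination of $1$ and the patterns in $\mathcal M$ with bounded sum of squared coefficients, or a vector $Xy$ with $y\in\mathbb R^{\mathcal D}$ of bounded norm. For fixed $\mathcal M$, $\mathcal D$ and coefficients, side vectors are independent of $Y$.

Given finitely many side vectors, a *configuration* of $Y$ is a set $S$ of units together with vectors $v,v',u$. The vector $v'$ is zero unless mentioned. The *profile* of the configuration is the pair of empirical laws of

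$$(\text{side vectors},\,1_S,\,v,\,v',\,Y^Tu)\ \text{ over units},\qquad(\text{side vectors},\,u,\,Yv,\,Yv')\ \text{ over patterns}.$$

To record stability we use a *test*, specified by a side vector $d$ and rationals $\kappa',C,K\ge0$:

$$\Lambda=\max_{y,y'}\Big[2\langle y',Yy\rangle-\|y'\|^2+\langle d,y\rangle^2-\kappa'\|y\|^2-C\langle1,y\rangle^2-C\langle v,y\rangle^2\Big]\ge0.\tag{5}$$

The maximum is over vectors with entries in $[-K,K]$, with $y$ supported on $S$. Unless a test is mentioned we take $K=0$, so that $\Lambda=0$.

Call a pair $(\pi,\Lambda)$ of a profile and a test *excluded* if the following event has exponentially small probability: $G$ has a configuration with profile within $\varepsilon_N$ of $\pi$ and with $\Lambda\le\varepsilon_N$. This is required for every $\varepsilon_N\to0$, all deterministic side vectors, and all dimensions $(\alpha+o(1))N\times(1+o(1))N$.

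A diagonal argument then gives $\varepsilon_0>0$ such that the probability is at most $e^{-\varepsilon_0N}$ for large $N$, with tolerance $\varepsilon_0$ in the profile, the test and the relative dimensions.

**Lemma 2.** *Let $L(Y)=\min_i\max_j\ell_{ij}(Y)$, where each index takes $e^{O(N)}$ values. Suppose each $\ell_{ij}$ is a constant plus $O(1)$ terms $\langle y',Yy\rangle$ whose vectors have entries $O(1)$. Let $\sqrt N\,Y$ have i.i.d. standardized entries, either bounded or Gaussian. Then for each $\varepsilon>0$, $\mathbb P(|L(Y)-\mathbb EL(G)|>\varepsilon)$ is exponentially small, uniformly over such $L$.*

*Proof.* This is Lindeberg's method [17]. The function $-(tN)^{-1}\ln\sum_i(\sum_je^{tN\ell_{ij}})^{-1}$ is within $O(1/t)$ of $L$. Its third derivative in any entry of $Y$ is $O(t^2/N)$. Replacing the $O(N^2)$ entries by Gaussians one at a time changes its mean by $O(t^2N^{-1/2})$. Hence $\mathbb EL(Y)-\mathbb EL(G)\to0$.

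Changing one bounded entry changes $L$ by $O(N^{-3/2})$, so the bounded differences inequality gives the concentration. In the Gaussian case, $L$ is $O(1)$-Lipschitz. ∎

**Lemma 3.** *Almost surely, there is no excluded pair $(\pi,\Lambda)$ for which some sequence of configurations of submatrices $Y$ of $X$, with $|\mathcal M|,|\mathcal D|=o(N)$, has profile tending to $\pi$ and $\Lambda\to0$.*

*Proof.* Fix an excluded pair, a bound on the coefficients of the side vectors, and a small $\varepsilon$. Choose $K_1$ so that clipping at $\pm K_1$ moves $\pi$ by at most $\varepsilon$. Take $\hat X$ from Lemma 1(a). For now, also fix $\mathcal M$, $\mathcal D$ and the side vectors.

Consider all choices of $S,v,v',u$ and of candidate values for $Y^Tu,Yv,Yv'$ with two properties: their entries lie in $\varepsilon\mathbb Z\cap[-K_1,K_1]$, and the resulting empirical laws are within $C_1\varepsilon$ of $\pi$. Let $L(Y)$ be the minimum, over these choices, of $\Lambda$ plus the normalized $\ell^1$ distances between the three images and their candidates. Write each $\ell^1$ norm as a maximum over signs, and put $y,y'$ in (5) on the grid. Then $L$ has the form required by Lemma 2.

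Suppose $Y$ has a configuration within $O(\varepsilon)$ of $\pi$ with $\Lambda=O(\varepsilon)$. Clipping, rounding and Lemma 1(a) give $L(\hat Y)\le C_2\varepsilon$, for suitable $C_1,C_2$ independent of $\varepsilon$.

Suppose next that $L(G)\le4C_2\varepsilon$ and $\|G\|_{\rm op}\le2+\sqrt\alpha$. Delete the $O(\sqrt\varepsilon N)$ rows and columns on which an image differs from its candidate by more than $\sqrt\varepsilon$. Since $\pi$ has finite second moments, the vectors and candidates lose a norm that tends to zero with $\varepsilon$. For small $\varepsilon$, the remaining submatrix thus has a configuration within $\varepsilon_0$ of $\pi$ with $\Lambda\le\varepsilon_0$. A union bound over the deletions shows that this has vanishing probability. As $L\ge0$, we get $\mathbb EL(G)\ge2C_2\varepsilon$.

By Lemma 2, $\mathbb P(L(\hat Y)\le C_2\varepsilon)$ is exponentially small. For small $\delta$, this survives a union bound over all $|\mathcal M|,|\mathcal D|\le\delta N$ and over an $\varepsilon$-net of coefficients. By Borel–Cantelli, a whole neighbourhood of $\pi$ is almost surely avoided.

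There are countably many tests, numbers of side vectors and integer coefficient bounds. For each choice, countably many such neighbourhoods cover all excluded profiles. ∎

### C. A bound on the crosstalk

**Lemma 4.** *Almost surely, the following holds for every split sequence of states and every side vector $x$ over the units, whose limit law we also denote by $x$:*

$$\sigma+\lim\langle x,v\rangle\le\sqrt\alpha+\|[x+z]^+\|_{L^2}.$$

*If equality holds, the empirical law of $v$ tends to that of $[x+z]^+/\|[x+z]^+\|_{L^2}$.*

*Proof.* Let $y$ range over nonnegative vectors of norm $\sqrt q$ whose empirical law is within $o(1)$ of the limit law of $v^\circ$. By (4),

$$\mathbb E\max_y\big[\|Gy+c\|+\langle x,y\rangle\big]\le\mathbb E\|\sqrt q\,\omega'+c\|+\mathbb E\max_y\langle[x+\omega]^+,y\rangle.$$

The first term tends to $\sqrt\alpha$. The second is asymptotically at most the largest value of $\mathbb E\,[x+z]^+v^\circ$ over couplings of the two laws. By concentration, profiles that violate this bound are excluded. Lemma 3 and the Cauchy–Schwarz inequality, with its equality case, finish the proof. ∎

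### D. Derivation of the mean-field equations

Take a split sequence of regular stable states with $a(v)\to a\in(0,1)$. The identity

$$1/g=\langle v,Jv\rangle-\vartheta\langle1,v\rangle$$

bounds $\vartheta$ above. If $\vartheta\to-\infty$, then (1) gives $a(v)\to1$. So $\vartheta$ and $1/g$ are bounded. Set

$$\kappa=\alpha+\lim1/g,\qquad\phi=\lim|S|/N\ge a,\qquad b=\beta-\vartheta,\qquad h=Y^Tu^\circ.$$

The same identity becomes

$$\kappa-\sigma^2=\lim\langle b,v\rangle.\tag{6}$$

Let $\pi$ be the limit profile of $(S,v^\circ,u^\circ)$. Its side vectors are $b$, $c$ and any fixed number of others. Dropping the superscripts, $\pi$ satisfies

$$u=Yv+c,\qquad\kappa v=[b+h]^+,\qquad b+h\ge0\text{ on }S,\qquad b+h\le0\text{ off }S,\tag{7}$$

$$\|c\|^2=\alpha(1-q),\qquad\langle u,c\rangle=\kappa(1-q),\tag{8}$$

$$\kappa\ge(\sqrt\alpha+\sqrt\phi)^2,\qquad\sigma^2\le\kappa.\tag{9}$$

Eq. (7) is the fixed-point equation. In (8), flatness of $Xv_{\mathcal D}$ gives $\langle u^\circ,c\rangle=\langle X^Tu,v_{\mathcal D}\rangle+o(1)\to\kappa(1-q)$.

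For (9), stability allows at most two eigenvalues of $X_S^TX_S$ above $\kappa+o(1)$, so Lemma 1(b) gives the first inequality. Under (R1) or (R2) we have $\kappa\ge(\sqrt\alpha+2^{-1/2})^2$, and Lemma 4 with $x=0$ gives the second. Under (R3) it follows from (6).

For $0<B<\kappa$ define

$$F(B)=\phi\ln(\kappa-B)+B-\alpha-\alpha\ln\frac B\alpha,\qquad F'(B)=-\frac{B^2-(\kappa+\alpha-\phi)B+\alpha\kappa}{B(\kappa-B)}.$$

By (9), the numerator has real roots $B_-\le\sqrt{\alpha\kappa}\le B_+$. Hence

$$F(B)>F(B_-)\quad\text{whenever }B\le\sqrt{\alpha\kappa},\ B\ne B_-.\tag{10}$$

The Marchenko–Pastur equation says that $\int(\kappa-t)^{-1}d\mathrm{MP}(t)=1/(\kappa-B_-)$. Integrating in $\kappa$ and matching at infinity gives

$$\phi\int\ln(\kappa-t)\,d\mathrm{MP}(t)=F(B_-).\tag{11}$$

**Proposition 5.** *A profile satisfying (7)–(9) is excluded unless $q=1$, $c=0$, $B_-=\sqrt\alpha\,\sigma$ and, with $\gamma=\kappa-B_-$,*

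$$h=B_-v+\sigma z,\qquad v=[b+\sigma z]^+/\gamma,\qquad\sigma=\sqrt\alpha+\sigma\phi/\gamma,\tag{12}$$

*where $z$ is standard normal and independent of the side vectors.*

*Suppose these relations hold. Let $\mathcal B$ be a property of $(G,S,v,u)$, required up to $o(1)$ errors, that survives $o(1)$ changes of $v,u$ when $\|G\|_{\rm op}$ is bounded. Assume that for fixed $S$, $v\in\mathbb R^S$ and $u$, its conditional probability given $(Gv,G^Tu)$ is exponentially small, uniformly as the profile tends to $\pi$. Then it is exponentially unlikely that any configuration with profile tending to $\pi$ has property $\mathcal B$.*

*Proof.* If $\sigma=0$, then $q=1$, $c=0$, and $v=[b]^+/\kappa$ is determined by $b$. But then $\|Gv\|^2$ concentrates at $\alpha$, which contradicts $u=Gv$. So assume $\sigma>0$. We may also assume $\|G\|_{\rm op}\le2+\sqrt\alpha$ in Step 1.

*Step 1: a smoothed count.* For $v\in\mathbb R^S$ let

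$$\Psi_S(v,u)=M_S\binom vu-\binom{b_S}{c},\qquad M_S=\begin{pmatrix}\kappa&-G_S^T\\-G_S&1\end{pmatrix}.$$

A configuration with profile tending to $\pi$ gives a point with $\|\Psi_S\|\le\varepsilon_N$, for some deterministic $\varepsilon_N\to0$ with $\varepsilon_N\ge1/N$. Put $\delta=\sqrt{\varepsilon_N}$, and let $p_\delta$ be the $N(0,\delta^2I)$ density. Define

$$\mathcal N=\sum_S\int p_\delta(\Psi_S(v,u))\,\mathbf 1\{\text{profile within }\varepsilon_N'\text{ of }\pi\}\,dv\,du,$$

where $\varepsilon'_N\to0$ slowly enough.

Perturb the given point by $y\sim N(0,\delta^2(M_S^2+\delta)^{-1})$. With probability at least $1/2$ we have $\|y\|=O(\sqrt\delta)$, and then the indicator equals one. The density of $y$ is at most $\det(M_S^2+\delta)^{1/2}p_\delta(M_Sy)$. Pairing $y$ with $-y$ shows that the residual at the given point costs only a factor $e^{-N\varepsilon_N^2/2\delta^2}$. So

$$\mathcal N\ge e^{-o(N)}\det(M_S^2+\delta)^{-1/2}.$$

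For fixed $\delta_0>0$, $N^{-1}\ln\det(M_S^2+\delta_0)^{1/2}$ is a Lipschitz statistic of the singular values of $G_S$. It concentrates at speed $N^2$, and hence for all $S$ at once. As $\delta_0\downarrow0$ its limit decreases to (11). Thus, for each $\varepsilon>0$ and outside an exponentially unlikely event, the existence of the configuration implies

$$\mathcal N\ge e^{-N(F(B_-)+\varepsilon)}.\tag{13}$$

*Step 2: the mean of $\mathcal N$.* Fix $S,v,u$, and add independent $N(0,\delta^2)$ noise to the entries of $Gv$ and $G_S^Tu$. Evaluate the density of the resulting version of $(Gv,G^Tu)$ at $(\bar u,h)$, where $\bar u=u-c$ and $h_S=\kappa v-b_S$. Then $\mathbb E\mathcal N$ is at most the sum over $S$ of the integral of this density over those $v,u,h_{S^c}$ whose profile is within $o(1)$ of $\pi$.

Before the noise is added, the parts of $Gv$ and $G^Tu$ orthogonal to $u$ and $v$ are independent and isotropic, with variances $\|v\|^2$ and $\|u\|^2$. The two parallel parts are both determined by the single Gaussian $\langle u,Gv\rangle$. The one degenerate direction contributes at most a factor $1/\delta$. The density is therefore at most

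$$e^{o(N)}(2\pi q)^{-\alpha N/2}(2\pi\sigma^2)^{-N/2}\exp\Big\{-\frac N2\Big[\frac{\|\bar u\|^2}q+\frac{\|h\|^2}{\sigma^2}-\frac{k^2}{q\sigma^2}\Big]\Big\},\tag{14}$$

where $k=\sigma^2-\kappa(1-q)$ is the common limit of $\langle u,\bar u\rangle$ and $\langle h,v\rangle$.

Choose $B>0$ and $\chi=1-\alpha/B$ so that $k=Bq+\chi\sigma^2$. The right side increases from $-\infty$ to $\infty$ with $B$. At $B=\sqrt{\alpha\kappa}$, by (9), it is at least $\sigma^2-\sqrt{\alpha\kappa}(1-q)\ge k$. So

$$B\le\sqrt{\alpha\kappa}<\kappa.\tag{15}$$

Change variables to $z=(h-Bv)/\sigma$ and $z'=(\bar u-\chi u)/\sqrt q$. The bracket in (14) becomes $\|z\|^2+\|z'\|^2+2\chi B+o(1)$. In terms of the integration variables,

$$\sigma z=(\kappa-B)v-b\ \text{ on }S,\qquad\sigma z=h\ \text{ off }S,\qquad\sqrt q\,z'=(\alpha/B)u-c.$$

Collecting the Jacobians and using $\chi B=B-\alpha$, we obtain

$$\mathbb E\mathcal N\le e^{-NF(B)+o(N)}\sum_S\mathbb P_{z,z'}(\text{profile within }o(1)\text{ of }\pi),$$

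where $z,z'$ are now standard Gaussian vectors.

By (7), membership of $S$ agrees with the sign of $b_i+\sigma z_i$. The exceptions are $o(N)$ units, and the $n_0$ units with $|b_i+\sigma z_i|=o(1)$. So, given $z$, at most $e^{o(N)}2^{n_0}$ sets $S$ contribute, and $\mathbb E4^{n_0}=e^{o(N)}$. By Cauchy–Schwarz,

$$\mathbb E\mathcal N\le e^{-NF(B)+o(N)}P^{1/2}.\tag{16}$$

Here $P$ is the probability that $z$ and $z'$, jointly with the side vectors, have empirical laws within $o(1)$ of those prescribed by $\pi$.

*Step 3: conclusion.* By (10), (13), (15), (16) and Markov's inequality, $\pi$ is excluded unless $B=B_-$. By Hoeffding's inequality applied to $P$, it is also excluded unless, under $\pi$, $z$ and $z'$ are standard normal and independent of the side vectors.

In the remaining case $\langle z',c\rangle=0$. By (8) this reads $\alpha(\kappa/B-1)(1-q)=0$, so $q=1$ and $c=0$. Next, $\|z'\|^2=\alpha$ gives $B=\sqrt\alpha\,\sigma$, and $F'(B)=0$ gives $\chi=\phi/\gamma$. With (7), these yield (12).

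For the last assertion, insert the indicator of $\mathcal B$ into $\mathcal N$. Step 1 is unchanged. The rest of the integrand depends on $G$ only through $(Gv,G^Tu)$, so (16) gains an exponentially small factor. ∎

By Lemma 3, (12) holds for the actual network. Let $m_1,m_2,\dots$ be the limits of the overlaps, ordered by modulus. By Lemma 1(c), $b=\sum_jm_j\xi_j+\tau\zeta-\vartheta$ in law. Taking the leading patterns as side vectors gives

$$\gamma m_j=\mathbb E\,\xi_j[b+\sigma z]^+.\tag{17}$$

Also $\langle\beta,v\rangle=\sum_{\mathcal M}m_\mu^2$. Gaussian integration by parts in $\zeta$ turns this into $\tau^2\phi/\gamma=\tau^2$. Since $\phi<\gamma$ by (12), we get $\tau=0$.

Suppose at most one overlap $m$ is nonzero. It cannot be negative by (17) alone, so we check its sign below. Put $x=b/\sigma$ and $s=m/\sigma$. Then $v$ has the law of $V_s$, and

$$\phi=A_0,\qquad\gamma=\sigma\sqrt{A_3},\qquad\sigma=\sqrt\alpha+A_0/\sqrt{A_3},\qquad\kappa=\sigma(\sqrt\alpha+\sqrt{A_3}).$$

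So $\sigma^2\le\kappa$ means $A_3\ge A_0$. If $m\ne0$, then (17) gives $\gamma=A_2$, and (3) follows.

For infinitely divisible $\eta$, Sect. E proves that $m>0$. For other distributions a negative overlap is possible: it is retrieval of the inverted pattern, and obeys the same equations with $-\xi$ in place of $\xi$. In the clauses of Theorems 1 and 2 that drop infinite divisibility, the single non-vanishing overlap is accordingly understood to be positive.

### E. Exclusion of mixtures, and uniqueness

**All nonzero overlaps are equal and positive.** Let $\eta\ge 0$ be infinitely divisible. The Lévy measure $\nu$ of $\xi$ is supported on $(0,\infty)$ and has $\int y^2\nu(dy)=1$. Differentiating the Lévy–Khintchine formula gives the known zero-bias identity [18]

$$\mathbb E\,\xi f(\xi)=\int y\,\mathbb E[f(\xi+y)-f(\xi)]\,\nu(dy)=\mathbb Ef'(\xi+T).\tag{18}$$

It holds for smooth $f$ with polynomially bounded derivative. The variable $T>0$ is independent of $\xi$ and has density $t\mapsto\int_{y>t}y\,\nu(dy)$.

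Let $H(t)=\Phi(t/\sigma)$, where $\Phi$ is the normal distribution function. By (18), Eq. (17) becomes

$$m_j\big[\mathbb EH(b+m_jT)-\gamma\big]=0.$$

With the law of $b$ held fixed, $t\mapsto\mathbb EH(b+tT)$ is strictly increasing, and it equals $\phi<\gamma$ at $t=0$. So all nonzero overlaps share one value $m>0$.

**Two equal overlaps are unstable.** Suppose $m_1=m_2=m>0$, and take the side vector $d=(\xi^{\mu_1}-\xi^{\mu_2})/\sqrt2$. By the symmetry between $\xi_1$ and $\xi_2$, and by (18),

$$\Delta:=\mathbb E\,d^21_S=\mathbb E\,\xi_1(\xi_1-\xi_2)H(b)=\gamma+m\,\mathbb E\,TH'(b+mT)>\gamma.$$

By continuity, there is a rational $\kappa'>\kappa$ with $\rho:=\Delta/(\kappa'-B_-(\kappa'))>1$.

In the actual network, the first three terms of (5) sum to at most $\|Xy\|^2$. By (12), $v$ is not constant on $S$ in the limit, so the Gram matrix of $1_S$ and $v$ stays non-degenerate. Stability and $\kappa'>\kappa$ then give a constant $C$ such that $\Lambda=0$ for large $N$, whatever $K$ is.

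In the Gaussian model, condition on $(Gv,G^Tu)$. Let $\tilde G$ be the compression of $G$ from $\mathcal V=\mathbb R^S\cap\{1,v\}^\perp$ to $u^\perp$. It is an unconditioned Gaussian matrix. Let $\tilde d$ be the projection of $d$ on $\mathcal V$. By symmetry, $\tilde d=d1_S+o(1)$. Take

$$y=(\kappa'-\tilde G^T\tilde G)^{-1}\tilde d,\qquad y'=\tilde Gy.$$

Rotation invariance and the Marchenko–Pastur law give $\langle d,y\rangle\to\rho$. The bracket in (5) then equals $\langle d,y\rangle^2-\langle d,y\rangle$, which tends to $\rho^2-\rho>0$.

The vector $y$ is a multiple of $\tilde d$ plus a uniformly oriented vector in $\mathcal V\cap\tilde d^\perp$, and $y'$ is uniformly oriented in $u^\perp$. So clipping both at a large fixed $K$ loses at most half of this value, with probability tending to one. By Gaussian concentration, $\Lambda\le(\rho^2-\rho)/4$ has exponentially small conditional probability.

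Proposition 5, with $\mathcal B=\{\Lambda=o(1)\}$, shows that $(\pi,\Lambda)$ is excluded. This contradicts Lemma 3. So at most one overlap survives.

**Uniqueness.** Let $v,v'$ have the same $a$, $s$ and pattern, and split them with common sets. Suppose $\langle v,v'\rangle\to r\in[0,1)$. Then, in the limit,

$$v'\ge0,\quad\|v'\|=1,\quad\langle x,v'\rangle=\mathbb E\,xV_s,\quad\langle v,v'\rangle=r,\quad\|Yv'\|=\sigma.\tag{19}$$

Let $\mathcal B$ be the property that such a $v'$ exists, and condition on $(Gv,G^Tu)$. Write a unit vector as $e=tu/\|u\|+\sqrt{1-t^2}\,e_\perp$. By (12),

$$\langle e,Gv'\rangle=t\langle z,v'\rangle+\sqrt\alpha\,tr+\sqrt{1-t^2}\,\langle e_\perp,Gv'_\perp\rangle+o(1),$$

where $v'_\perp$ is the part of $v'$ orthogonal to $v$. Fix $t$, and maximize over $e_\perp$ and over $v'$ subject to the first four conditions in (19). By (4), the expected maximum is at most

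$$\mathbb E\max_{v'}\langle z_t,v'\rangle+\sqrt\alpha\Big(tr+\sqrt{(1-t^2)(1-r^2)}\Big)+o(1),\qquad z_t=tz+\sqrt{1-t^2}\,\omega.$$

Put $v^t=[x+z_t]^+/\sqrt{A_3}$ and $\Gamma(t)=\lim\langle v,v^t\rangle$. Since $\sqrt{A_3}-\mathbb E\,xV_s=A_0/\sqrt{A_3}$, we have, up to $o(1)$,

$$\langle z_t,v'\rangle\le\sqrt{A_3}\,\langle v^t,v'\rangle-\mathbb E\,xV_s\le\frac{A_0}{\sqrt{A_3}}-\frac{\sqrt{A_3}}2(\Gamma(t)-r)^2.$$

The total can therefore reach $\sigma$ only if $t=r=\Gamma(r)$.

The Hermite expansion shows that $\Gamma$ is increasing and strictly convex on $[0,1]$, with $\Gamma(1)=1$ and $\Gamma'(1)=A_0/A_3\le1$. Hence

$$\Gamma(r)>r\quad\text{for }0\le r<1.\tag{20}$$

So the bound is below $\sigma$ by a fixed amount, uniformly in $t\in[-1,1]$. Concentration on a finite grid of $t$ makes $\mathcal B$ exponentially unlikely. Proposition 5 and Lemma 3 give a contradiction.

This proves Theorem 1. Part 2 of Theorem 2 follows from (2) and (3). ∎

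### F. Existence of the retrieval states

**The mean-field landscape.** Fix $a$, and put

$$m(s)=\mathbb E\,\xi V_s=\frac{sA_2}{\sqrt{A_3}},\qquad Z(s)=\mathbb E\,zV_s=\frac{A_0}{\sqrt{A_3}},\qquad R(s)=m^2+(\sqrt\alpha+Z)^2.$$

By Cauchy–Schwarz, $V_s$ is the unique maximizer of $\mathbb E(s\xi+z)V$ over $V\ge0$ with $\mathbb EV^2=1$ and $\mathbb EV=\sqrt a$. It follows that $m$ is strictly increasing and $Z'=-sm'$. Therefore

$$R'=2sm'\big(A_1/\sqrt{A_3}-\sqrt\alpha\big),\qquad A_1/\sqrt{A_3}\le1/s.\tag{21}$$

We claim that $A_3$ increases with $s$. Let $\psi(t)=\mathbb E[t+z]^+$. Let $e_1$ and $e_2$ be the averages of $dx/ds=w'+\xi$ with weights $\Phi(x)$ and $\psi(x)$, respectively. Then $e_2>e_1$, because $\psi/\Phi$ is strictly increasing. Differentiating $(\mathbb E\psi(x))^2=aA_3$ gives $A_0e_1=ae_2$. Since $A_0>a$, we get $e_2>0$, that is, $A_3'>0$.

So $A_3/A_0=\sqrt{A_3}/Z$ is strictly increasing. At $s=0$ we have $A_3-A_0=w\psi(w)$, which is nonnegative exactly when $a\ge1/\pi$.

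Now let $\alpha<\alpha_c(a)$. Choose $s_1>0$ with $A_1>\sqrt{\alpha A_3}$ and $A_3\ge A_0$, and choose $s_2>\max(s_1,1/\sqrt\alpha)$. By (21), the maximum $R_*$ of $R$ on $[s_1,s_2]$ is attained only at interior points, and there $A_3>A_0$. For small $\epsilon<m(s_1)$, let

$$U_\mu=\{v\in\Omega_a:\ m(s_1)\le m_\mu\le m(s_2),\ |m_\nu|\le\epsilon\text{ for all }\nu\ne\mu\}.$$

Below, $\mu=\mu_N$ is arbitrary, so all estimates are uniform over patterns.

**Upper bound.** Split any sequence in $U_\mu$, with $m_\mu\to m(s)$, and let $x=w(s)+s\xi^\mu$. Put

$$\beta'=\sum_{\nu\in\mathcal M\setminus\mu}m_\nu\xi^\nu,\quad\bar m^2=\lim\sum_{\nu\in\mathcal M\setminus\mu}m_\nu^2,\quad Z_1=[\sigma-\sqrt\alpha]^+,\quad Z_2=\sqrt{Z_1^2+\bar m^2}.$$

We claim that $Z_2\le Z(s)+O(\epsilon\bar m^2)$. We may assume $Z_2\ge Z(s_2)>0$. Apply Lemma 4 to $(Z_2x+\beta')/Z_1$, or use Cauchy–Schwarz if $Z_1=0$. This gives

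$$Z_2+\mathbb E\,xV_s\le\|[x+y]^+\|_{L^2},\qquad y=(Z_1z+\beta')/Z_2.$$

By Lemma 1(c), $y$ is a standardized sum of independent terms, independent of $x$. Its non-Gaussian terms have third absolute moments summing to $O(\epsilon\bar m^2)$. The non-uniform Berry–Esseen inequality [19] gives $|\mathbb P(y\le t)-\Phi(t)|=O(\epsilon\bar m^2)/(1+|t|^3)$. Hence the right side above is $\sqrt{A_3}+O(\epsilon\bar m^2)$, which proves the claim.

For small $\epsilon$ we have $Z_2\le2$, so $Z_2-Z_1\ge\bar m^2/4$. Thus

$$\lim\|Xv\|^2=m^2+\bar m^2+\sigma^2\le m^2+(\sqrt\alpha+Z_2)^2-2\sqrt\alpha(Z_2-Z_1)\le R(s)-\frac{\sqrt\alpha}4\bar m^2.\tag{22}$$

On the boundary of $U_\mu$ in $\Omega_a$, either $s\in\{s_1,s_2\}$ or $\bar m\ge\epsilon$. There (22) is below $R_*$ by a fixed amount.

**Lower bound.** Take $s$ with $R(s)=R_*$. Put $\sigma_*=\sqrt\alpha+Z(s)$ and $\chi=Z(s)/\sigma_*$. Replace all rows of $X$ other than row $\mu$ by a Gaussian matrix $G$. As in [13], start from $u^{-1}=0$ and an independent standard Gaussian vector $z^0$, and iterate

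$$v^k=\frac{[x+z^k]^+}{\sqrt{A_3}},\qquad u^k=\frac{Gv^k-\chi u^{k-1}}{1-\chi},\qquad\sigma_*z^{k+1}=G^Tu^k-\frac{\alpha}{1-\chi}v^k.$$

This is approximate message passing with Lipschitz nonlinearities. The state evolution theorem [20] gives two facts about the limiting empirical laws:

- The vectors $(1-\chi)u^k$ are centred Gaussian with covariances $\lim\langle v^k,v^l\rangle$.
- The vectors $\sigma_*z^{k+1}$ are centred Gaussian with covariances $\lim\langle u^k,u^l\rangle$, and are independent of $(x,z^0)$.

So each $z^k$ is standard normal, and $\|u^k\|\to\sigma_*$. The correlations of successive $z^k$ obey $r_{k+1}=\Gamma(r_k)$ with $r_0=0$, and they tend to 1 by (20). Hence $\lim_k\lim_N\|Gv^k-u^k\|=0$.

Fix $\delta>0$. Clipping and rounding give bounded grid vectors $v\ge0$ and $e$ with $\langle e,Gv\rangle\ge\sigma_*-\delta$. The laws of $(\xi^\mu,v)$ and of $e$ are within $\delta$ of those of $(\xi,V_s)$ and $N(0,1/\alpha)$. The maximum of $\langle e,Gv\rangle$ over all grid pairs with such laws has the form required by Lemma 2. By that lemma and Lemma 1(a), almost surely such a pair also exists for the true rows, with $O(\delta)$ in place of $\delta$, for all $\mu$ and all large $N$.

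Let $\delta\to0$ slowly. An $o(1)$ change of threshold and gain puts $v$ in $\Omega_a$. Since $e$ is flat, any splitting of $v$ has $\sigma\ge\sigma_*$. For any $\nu=\nu_N\ne\mu$ and any real $t$, Lemma 4 applied to $x+t\xi^\nu$ gives

$$\sqrt{A_3}+t\lim m_\nu\le\sqrt{A_3+t^2}.$$

So $m_\nu\to0$. Hence $v\in U_\mu$ for large $N$, and $\|Xv\|^2\ge R_*-o(1)$.

**Conclusion.** Let $v^\mu$ maximize $\langle v,Jv\rangle=\|Xv\|^2-\alpha+o(1)$ on $U_\mu$. The two bounds show that it is an interior point, and they give the barrier.

Along any split subsequence, (22) forces $\bar m=0$, $R(s)=R_*$ and $\sigma=\sqrt\alpha+Z(s)$. This is the equality case of Lemma 4. So the law of $v^\mu$ tends to that of $V_s$, and $\phi\ge A_0$. The first inequality in (9) uses only stability. Together with $A_3>A_0$ it gives

$$\kappa\ge(\sqrt\alpha+\sqrt{A_0})^2>\sigma^2.$$

By (6), $v^\mu$ is signal-driven for large $N$. This proves part 1 of Theorem 2. ∎

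### G. Derivation of the sparse limits

Any pair $(w,s)$ with $s>0$, $A_1>0$ and $A_3\ge A_0$ gives $\alpha^H\ge A_1^2/A_3$.

**Exponential family.** Let the nonzero rates have mean 1. Put $\ell=\sqrt{2\ln(1/f)}$ and $x=\ell(\eta/3-1)$. As $f\to0$ we have $\operatorname{Var}\eta\sim2f$, and the units with $\eta=0$ contribute $o(f)$ to $A_0$ and $A_3$. We use

$$\int_3^\infty t(t-3)e^{-t}dt=5e^{-3},\qquad\int_3^\infty(t-3)^2e^{-t}dt=2e^{-3}.$$

These give

$$A_0=O(f),\qquad A_2\to\tfrac52e^{-3},\qquad A_3\sim\tfrac29e^{-3}f\ell^2.$$

So $A_3>A_0$ for small $f$, and $A_1^2/A_3\sim\frac{225}8e^{-3}/(f\ell^2)$. The retrieved sparsity is asymptotic to $e^{-3}f/2$, against $f/2$ for the stored patterns.

**Log-normal family.** As the variance of $\ln\eta$ grows, $\mathbb E|\xi|\to0$ and $\inf\xi\to0$, while $\mathbb E\xi^2=1$. For fixed $w$ and $s$, therefore,

$$A_0\to\Phi(w),\qquad A_2\to1,\qquad A_3\to s^2+\mathbb E([w+z]^+)^2.$$

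Choose $s^2=\Phi(w)$, so that $A_3>A_0$ in the limit. The limit of $A_1^2/A_3$ diverges as $w\to-\infty$. This proves Theorem 3. ∎
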